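# RIGIDITY AND EXISTENCE OF SOLUTIONS FOR WEAK BILEVEL PROBLEMS WITH A GENERIC POLYNOMIAL FOLLOWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keraoui, Saissi and Aboussoror obtain solutions of a weak (pessimistic) bilevel problem $(S)$ from assumptions that link the leader's objective $F$ to the follower's objective $f$. We ask whether some link is necessary. Let $f$ be a generic polynomial of degree $d\ge4$ in $p\ge2$ leader's variables $x$ and $m$ follower's variables $y$, with $(m,d)\ne(1,4)$. Suppose that the strategy sets are compact, that the follower's responses are interior, and that they are not unique at some interior decision of the leader. For polynomials $F$ of degree below an explicit bound, exponential in $m$, we prove that $(S)$ is solvable after every addition of a continuous cost $g(x)$ to $F$ if and only if $F$ is a polynomial in $x$ and $f$ modulo the derivatives $\partial f/\partial y_i$. For $p\ge4$, the bound is $d(d-1)^m-d-3m(d-2)$, and it cannot be raised.

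**Keywords.** Bilevel optimization; Existence of solutions; Generic polynomials; Simple singularities; Stability.

**2020 Mathematics Subject Classification.** 90C26, 91A65, 90C31, 58K05.

## 1. Introduction

Let $X\subset\mathbb R^p$ and $Y\subset\mathbb R^m$ be nonempty compact sets, and let $F$ and $f$ be continuous real functions on $X\times Y$. The subject of this paper is the weak bilevel problem

$$(S):\qquad \min_{x\in X}w(x),\qquad w(x)=\max_{y\in\mathscr M(x)}F(x,y),$$

in which $\mathscr M(x)$ is the set of minimizers of the lower level problem

$$\mathscr P(x):\qquad v(x)=\min_{y\in Y}f(x,y).$$

As a game, $(S)$ describes a leader who commits to $x$ and guards against the worst optimal response of a follower. The function $w$ is upper semicontinuous. It may jump where the response is not unique, and its infimum may then fail to be attained.

We first review the known remedies. The standard one is to require lower semicontinuity of $\mathscr M$; see [16, 17] for recent accounts. Existence is also known for special structures, such as classes of linear problems [3], of problems with convexity properties [2], and of problems with weakly analytic followers [14]. Alternatively, one may change the problem by using strict $\varepsilon$-solutions [13], or change the notion of solution [12]. Polynomial data do not help by themselves: by Bolte et al. [6], every locally bounded, upper semicontinuous semialgebraic function is the function $w$ of some polynomial problem.

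A different remedy is to link the two levels. Aboussoror [1] asks that $\mathscr P(x)$ and the maximization of $F(x,\cdot)$ over $Y$ have a common solution. Keraoui, Saissi and Aboussoror [9] ask that one sequence of perturbed lower level objectives converge, in two different senses, to $f$ and to $-F$. They deduce that limits of solutions of their regularized perturbed problems solve $(S)$. We shall see that their assumptions force $F=-f$ on the graph of $\mathscr M$.

Is a link of this kind necessary? A single problem can be solvable by accident, because its minimum lies away from the jumps of $w$. For a continuous function $g$ on $X$, let therefore $(S_g)$ be problem $(S)$ with leader's objective $F(x,y)+g(x)$. The term $g$ is a cost that the leader pays for his own decision. The assumptions of [9] make every $(S_g)$ solvable, and our question is the converse.

*If the follower's response is not always unique and every $(S_g)$ has a solution, must $F$ be built from $f$?*

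For arbitrary $F$ the answer is no, since any $F$ that vanishes where the response is not unique will do. For generic polynomial $f$, the answer is yes up to a very high degree of $F$. We say that a polynomial $F$ is **linked** to $f$ if there are real polynomials $P,Q_1,\dots,Q_m$ with

$$F(x,y)=P\big(x,f(x,y)\big)+\sum_{i=1}^mQ_i(x,y)\frac{\partial f}{\partial y_i}(x,y).\tag{1}$$

For interior responses, this gives $w(x)=P(x,v(x))$. Let $p\ge2$, $d\ge4$ and $(m,d)\ne(1,4)$, and put

$$N=(d-1)^m,\qquad h=m(d-2),\qquad e_0=Nd-5h,\qquad e_1=(N-1)d-3h.$$

Then $e_1-e_0=2h-d>0$. Set $e^*=e_1$ if $p\ge4$, and $e^*=e_0$ if $p\in\{2,3\}$.

Our main result, Theorem 4.1, concerns a generic $f$ of degree $d$ whose responses are interior to $Y$ and are not unique at some interior point of $X$. For a polynomial $F$ of degree less than $e^*$, every $(S_g)$ is solvable if and only if $F$ is linked to $f$. The equivalence fails for some $F$ of degree at most $e_1$, so the bound is exact for $p\ge4$. For a quartic follower, $e_1=20$ when $m=2$, and $e_1=236132$ when $m=10$.

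We know of no earlier converse of this kind in bilevel optimization. The closest results in spirit state that strictly competitive games are zero-sum up to an affine change of payoffs [4, 10]. They assume that preferences are opposed at all pairs of mixed profiles. Our hypothesis only gives information on tied optimal responses, where it amounts to a version of the transference of decision-maker indifference of Marx and Swinkels [15]. The proof uses versal unfoldings of simple singularities [5]. The example of degree $e_1$ is suggested by the classical fact that the discriminant of the critical values contains the equation of the caustic to the third power; see [11] for one variable.

Section 2 collects the tools. Section 3 studies the complex critical points of a generic lower level and proves an algebraic rigidity theorem. Section 4 applies it to $(S)$, and Section 5 concludes.

## 2. Preliminaries

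We begin with the scheme of [9]. Given $F_n,f_n:X\times Y\to\mathbb R$ and $\varepsilon_n\searrow0$, put $v_n(x)=\inf_Yf_n(x,\cdot)$, let $K_n(x)$ be the closure of $\{y\in Y:f_n(x,y)<v_n(x)+\varepsilon_n\}$, and consider

$$(S_n):\qquad\min_{x\in X}w_n(x),\qquad w_n(x)=\sup_{y\in K_n(x)}F_n(x,y).$$

**Definition 2.1.** The perturbation $(F_n,f_n)$ is *admissible* if it has the following properties.

- **(2.1)** $F_n$ and $f_n$ are lower semicontinuous. If $x_k\to x$ and $y\in Y$, then $\limsup_kf_n(x_k,y_k)\le f_n(x,y)$ for some $y_k\to y$.
- **(2.2)** If $x_n\to x$, then $f_n(x_n,\cdot)$ epiconverges to $f(x,\cdot)$ on $Y$.
- **(2.3)** $F_n$ converges continuously to $F$.

Problem $(S)$ is *stable* if $\emptyset\ne\limsup_n\operatorname{Argmin}S_n\subset\operatorname{Argmin}S$ for every admissible perturbation and every $\varepsilon_n\searrow0$.

The assumptions that link the two levels in [9], numbered (3.7) and (3.8) there, read as follows.

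- **(2.4)** If $x_n\to x$ and $y\in Y$, then $\liminf_nf_n(x_n,y_n)\ge-F(x,y)$ for every $y_n\to y$, and $\limsup_nf_n(x_n,y_n')\le-F(x,y)$ for some sequence $(y_n')$ in $Y$.

**Theorem 2.1.** ([9, Theorem 3.1, Proposition 3.2, Corollary 3.1]) *For an admissible perturbation, each $(S_n)$ has a solution. If $x_n\to x$, then $v_n(x_n)\to v(x)$ and $\limsup_nK_n(x_n)\subset\mathscr M(x)$.*

Next, we recall some singularity theory [5]. A nondegenerate critical point of a holomorphic function has type $A_1$. A critical point has one of the types below if, in suitable coordinates, the function is the sum of a constant, the model with all parameters zero, and the squares of the remaining variables. The subscript is the Milnor number.

| Type | Model |
|---|---|
| $A_2$ | $y_1^3-3ay_1$ |
| $A_3$ | $y_1^4+ay_1^2+by_1$ |
| $A_4$ | $y_1^5+ay_1^3+by_1^2+cy_1$ |
| $D_4$ | $y_1^3+y_2^3+ay_1y_2+by_1+cy_2$ |
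| $D_5$ | $y_1^2y_2+y_2^4+ay_2^3+by_2^2+cy_2+c'y_1$ |

Critical points whose Hessian has corank one, other than $A_2$ and $A_3$, are said to have type $A_{\ge4}$. Among the 4-jets in $m$ variables without constant term, the types $A_2,A_3,A_{\ge4},D_4,D_5$ are orbits of the group of coordinate changes. They are smooth and irreducible, of codimensions $m+1$, $m+2$, $m+3$, $m+3$, $m+4$. The remaining degenerate critical jets have codimension at least $m+5$. The model $D_5$ has points of type $A_4$ arbitrarily near the origin.

**Theorem 2.2.** (Versality, [5]) *Let $f(z,y)$ be holomorphic, and let $y^0$ be a critical point of $f(z^0,\cdot)$ of a type in the table. Suppose that the map sending $(z,y)$ to the 4-jet of $f(z,y+\cdot)-f(z,y)$ is transversal at $(z^0,y^0)$ to the orbit of its value. Then a local biholomorphism $(z,y)\mapsto(\tilde z(z),\tilde y(z,y))$ turns $f$ into the sum of the model, the squares of the remaining $y$-variables, and a function of $z$. The parameters of the model are some of the coordinates of $\tilde z$.*

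We denote the other coordinates of $\tilde z$ by $\zeta$.

We also use the following facts of complex geometry.

- A complete intersection whose equations have independent differentials outside a subset of codimension two is reduced and normal [8, II.8.23].
- On a normal variety, a holomorphic function extends across any analytic subset of codimension two. If it is locally bounded, it extends across any nowhere dense analytic subset [7, Chapter 7].
- A morphism to an irreducible variety is a locally trivial topological fibration over some nonempty Zariski open set [18, Corollary 5.1].
- A holomorphic function on an algebraic cone that is homogeneous of degree $j$ is the restriction of a form of degree $j$, and is zero if $j<0$. This follows from Taylor expansion at the vertex.

**Lemma 2.1.** *Let $Z$ be a complex algebraic cone of pure dimension $r\ge2$. Let $\rho$ be holomorphic and homogeneous of negative degree on a dense, Zariski open, scale invariant subset of $Z$. If $\rho$ is bounded near each point of $Z$ outside an algebraic set of dimension at most $r-2$, then $\rho=0$.*

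*Proof.* By the two extension theorems, $\rho$ is holomorphic on the normalization of $Z$. The normalization map is finite, so $\rho$ is bounded near the vertex. Now let $s\to0$ in $\rho(s\xi)=s^{\deg\rho}\rho(\xi)$. □

## 3. A Complexification Approach

In this section, we first identify what the link of [9] does. We then describe the complex critical points of a generic lower level, and determine the polynomials of low degree that do not distinguish between tied critical points.

### 3.1. The link between the two levels

**Proposition 3.1.** 1) *If an admissible perturbation satisfies (2.4), then $F(x,y)=-f(x,y)=-v(x)$ for all $y\in\mathscr M(x)$.*

2) *If $F(x,\cdot)$ is constant on $\mathscr M(x)$ for every $x$, then $w$ is continuous and every $(S_g)$ is stable.*

*Proof.* 1) Take $x_n=x$ and any $y\in Y$. Inserting a recovery sequence from (2.2) into the first part of (2.4) gives $-F(x,y)\le f(x,y)$. The second part of (2.4) and $v_n(x)\to v(x)$ give $v(x)\le-F(x,y)$. On $\mathscr M(x)$, the two bounds coincide.

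2) Continuity of $w$ follows from the compactness of the graph of $\mathscr M$. Since $F+g$ satisfies the same hypothesis as $F$, we may take $g=0$. Let $x_n\to x$. By Theorem 2.1, all accumulation points of any sequence $y_n\in K_n(x_n)$ lie in $\mathscr M(x)$. Hence $F_n(x_n,y_n)\to w(x)$, and so $w_n(x_n)\to w(x)$. Solutions $\bar x_n$ of $(S_n)$ exist and have accumulation points. For any such point $\bar x$ and any $x\in X$, the inequality $w_n(\bar x_n)\le w_n(x)$ gives $w(\bar x)\le w(x)$. □

### 3.2. Generic lower levels

From now on, $p\ge2$, $d\ge4$ and $(m,d)\ne(1,4)$. We homogenize polynomials with a variable $x_0$, keep the same letters for them, and put $z=(x_0,x)\in\mathbb C^{p+1}$. Let $\mathscr H$ be the space of complex forms of degree $d$ in $(z,y)$. For $f\in\mathscr H$, set

$$H=\nabla^2_{yy}f,\qquad C=\{(z,y):\nabla_yf(z,y)=0\},\qquad R=C\cap\{\det H=0\}.$$

The *level* of a point $(z,y)\in C$ is the set of critical points $y'$ of $f(z,\cdot)$ with $f(z,y')=f(z,y)$. Its type is the list of the types of its points. For instance, a level of type $A_2A_1$ has exactly two points. A *tie* is a triple $(z,y,y')$ in which $z\ne0$ and $y,y'$ are distinct points of one level. Let $T$ be the set of ties.

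**Proposition 3.2.** *For all $f$ outside a proper algebraic subset of $\mathscr H$, the following hold. The manifolds below may be empty.*

1) *$C\cap\{z=0\}=\{0\}$.*

2) *The equations of $C$ have independent differentials on $C\setminus\{0\}$, and Theorem 2.2 applies at all points of the five types. The points of types $A_2,A_3,A_{\ge4},D_4,D_5$ form manifolds of pure dimensions $p$, $p-1$, $p-2$, $p-2$, $p-3$. The rest of $R\setminus\{0\}$ has dimension at most $p-4$.*

3) *$T$ is a manifold of pure dimension $p$, on which $\nabla_zf(z,y)\ne\nabla_zf(z,y')$. At a tie where $H(z,y)$ has corank one, the $2m+1$ equations of $T$ and the equation $\det H(z,y)=0$ have independent differentials.*

4) *The ties whose level is not of type $A_1A_1$ form a set of dimension at most $p-1$. The ties with $(z,y)\in R$ whose level is not of type $A_2A_1$ form a set of dimension at most $p-2$. The points of type $A_{\ge4}$ whose level is not of type $A_4$ form a set of dimension at most $p-3$.*

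5) *$T$ is connected.*

*Proof.* We use two standard consequences of generic smoothness and the fibre dimension theorem. Let $U$ be a smooth variety. If a regular map from $U$ to a vector space depends on $f$ linearly, and surjectively at each point of $U$, then it is transversal to a given smooth subvariety for general $f$. If a constructible subset of $\mathscr H\times U$ has fibres of codimension at least $k$ over $U$, then its general fibre over $\mathscr H$ has codimension at least $k$.

For fixed $z\ne0$, the map $f\mapsto f(z,\cdot)$ is onto the space $V$ of polynomials in $y$ of degree at most $d$.

1) A general form $f(0,\cdot)$ has no nonzero critical point.

2) Since $d\ge4$, the elements of $V$ realize all 4-jets at a point. Apply transversality and the codimensions listed in Section 2.

3) Polynomials of degree at most four realize any 2-jet at one point together with any 1-jet at another. Transversality gives all the claims except the one on gradients.

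For that claim, fix a tie. Add to $f$ a product $\lambda k$, where $\lambda$ is a linear form on $\mathbb C^{p+1}$ vanishing at $z$, and $k$ is a form of degree $d-1$ with $k(z,y)-k(z,y')=1$. This preserves the tie and shifts the difference of the gradients by $\lambda$. Equality of the gradients therefore imposes at least $p$ further linear conditions. For general $f$, the ties with equal gradients form a finite set. This set is scale invariant, hence empty.

4) Let $V^\circ\subset V$ be the Zariski open set of polynomials whose part of degree $d$ has no nonzero critical point. Each of them has $N$ critical points, counted with their Milnor numbers. The sum of the Milnor numbers on the zero level is Zariski upper semicontinuous on $V^\circ$.

After an affine change of $y$ and subtraction of a constant, the three situations correspond to the following subsets of $V$:

- $W_2$, the polynomials vanishing with their gradients at $0$ and $(1,0,\dots,0)$;
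- $W_3$, the elements of $W_2$ whose Hessian at $0$ is singular;
- $W_4$, the polynomials vanishing at $0$ and having type $A_{\ge4}$ there.

Each is irreducible, being the preimage of an irreducible set of jets under a linear surjection. The zero level of an element of $W_\mu\cap V^\circ$ has the asserted type exactly when its Milnor numbers add up to the least possible value $\mu$. It is thus enough to find one such element for each $\mu$. The exceptions then form a proper closed subset of $W_\mu\cap V^\circ$, which gives the dimension bounds.

Take a general linear combination of the polynomials below and of $y_j^2,y_j^d$ for each variable $y_j$ absent from the row. Recall that $m\ge2$ when $d=4$.

| Case | Polynomials |
|---|---|
| $W_2$ | $y_1^2(y_1-1)^2,\ y_1^{d-2}(y_1-1)^2$ |
| $W_3$, $d\ge5$ | $y_1^3(y_1-1)^2,\ y_1^{d-2}(y_1-1)^2$ |
| $W_3$, $d=4$ | $y_1^2(y_1-1)^2,\ y_1y_2^2,\ y_2^3,\ y_2^4$ |
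| $W_4$, $d\ge5$ | $y_1^5,\ y_1^d$ |
| $W_4$, $d=4$ | $(y_2-y_1^2)^2,\ y_1y_2^2,\ y_2^4$ |

The combination has leading form $\sum c_jy_j^d$ with all $c_j\ne0$, so it lies in $V^\circ$. It has the required types at the prescribed points; in the last row, use $y_2-y_1^2$ as a coordinate. The prescribed points are the only common zeros of the polynomials combined. By Bertini's theorem, the zero level contains no other critical point.

5) Let $I$ be the set of triples $(f,\tau,\tau')$, where $\tau,\tau'$ are ties of $f$ with linearly independent base points $z,z'$. Polynomials of degree at most three realize arbitrary 1-jets at two points. Homogenize such a polynomial to degree $d$ with a linear form equal to $1$ at $z$ and to $0$ at $z'$. Since $d\ge4$, the resulting form vanishes identically over $z'$. The same can be done with $z$ and $z'$ exchanged, so the two ties impose independent linear conditions on $f$. Thus $I$ is a vector bundle over an irreducible variety, and its nonempty Zariski open subsets are connected.

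Restrict $f$ to a nonempty Zariski open set on which 1) and 3) hold and the sets $T$ form a locally trivial fibration. We may assume that they are nonempty. The condition that $\tau$ and $\tau'$ lie in the same component of $T$ is then open and closed in the restricted set $I$.

Each component of $T$ has dimension $p\ge2$ and projects to the $z$-space with finite fibres. So any two components, equal or not, contain ties with independent base points. The condition therefore holds somewhere, hence everywhere, and $T$ has only one component. □

We call $f$ **generic** if it lies outside the algebraic subset of Proposition 3.2. This notion depends only on $(p,m,d)$. The generic real polynomials of degree $d$ form an open dense set of full measure. For the rest of this section, $f$ is generic.

By 1) and 2), $C$ is a reduced normal complete intersection of dimension $p+1$. Likewise, $R$ is a reduced normal complete intersection of dimension $p$, because the models show that its equations have independent differentials at the points of types $A_2$ and $A_3$.

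By 1), the coordinate ring of $C$ is a graded free $\mathbb C[z]$-module of rank $N$. Multiplication by $f$ has the characteristic polynomial

$$\Delta(z,t)=\prod_{i=1}^N\big(t-f(z,y^i)\big),$$

where the critical points $y^i$ are repeated according to their Milnor numbers. It is homogeneous of degree $Nd$ when $t$ has degree $d$. We write $\Delta_t$ and $\Delta_{tt}$ for its derivatives in $t$, evaluated at $t=f(z,y)$.

### 3.3. Rigidity results of the lower level

We call a form $F$ **balanced** if $F(z,y)=F(z,y')$ for every tie. We shall attach to a balanced $F$ a form $\psi$ on $R$, and show that $\psi$ vanishes when $\deg F<e^*$.

At a point of $R$ where $H$ has corank $r\in\{1,2\}$, choose a basis $u_1,\dots,u_m$ of determinant $\pm1$. We require that $u_1,\dots,u_r$ span $\ker H$ and that the other vectors be orthonormal for the bilinear form $H$. Then $u_1\wedge\dots\wedge u_r$ is determined up to sign. It is multiplied by $s^{(m-r)(d-2)/2}$ when the point is multiplied by $s$.

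For $r=1$, write $u=u_1$. The vector $(0,u)$ is tangent to $C$, so $\partial_uF$ depends only on the restriction of $F$ to $C$. We introduce four homogeneous functions, none of which depends on the choice of sign.

- At points of corank one, let $\theta=(\partial_u^3f)^2$. It is nonzero exactly at the points of type $A_2$.
- At points of type $A_3$ or $A_{\ge4}$, let $\chi$ be the fourth derivative at $0$ of $s\mapsto f(z,\gamma(s))$, where $\gamma(0)=y$, $\gamma'(0)=u$ and $\nabla_yf(z,\gamma(s))=O(s^3)$. By the splitting lemma, $\chi$ does not depend on $\gamma$, and it is nonzero exactly at the points of type $A_3$.
- At points of corank two, let $\beta$ be the discriminant of the binary cubic $\nabla_y^3f|_{\ker H}$ in the basis $u_1,u_2$. It is nonzero exactly at the points of type $D_4$.
- For a form $F$ of degree $e$, let $\psi=\partial_uF\,(\partial_u^3f)^3/\Delta_{tt}$. It is defined at the points whose level has type $A_2$, and these are dense in $R$.

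The discriminant of a binary cubic has degree four in the coefficients, and a change of basis multiplies it by the sixth power of the determinant. The scaling rule above therefore gives

$$\deg\theta=3h-d,\qquad\deg\chi=2h-d,\qquad\deg\beta=3h-2d,\qquad\deg\psi=e-e_0.\tag{2}$$

We write $\doteq$ for equality up to a holomorphic factor with no zeros near the point considered. A coordinate change as in Theorem 2.2 multiplies $\det H$, $\partial_uF$, $\partial_u^3f$, $\chi$ and $\beta$ by powers of its Jacobian in $y$, up to sign. Critical points on other levels contribute a nonvanishing factor to $\Delta$. Up to $\doteq$, we may therefore compute in the models.

**Lemma 3.1.** *If $F$ is a balanced form of degree $e$, then $\psi$ is the restriction to $R$ of a form of degree $e-e_0$. In particular, $\psi=0$ if $e<e_0$.*

*Proof.* By Proposition 3.2, the points of $R$ whose level is not of type $A_2$, $A_2A_1$ or $A_3$ form a set of codimension at least two. Since $R$ is normal, it suffices to extend $\psi$ holomorphically in the last two cases.

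*Type $A_2A_1$.* Use the model $A_2$ at the degenerate point, and subtract from $f$ the function of $z$ in the normal form. On $C$, we have $a=y_1^2$, and the critical value is $-2y_1^3$. Let $b(z)$ be the value at the nondegenerate critical point. By Proposition 3.2(3), $a$ and $b$ are part of a coordinate system $(a,b,\zeta')$ on the $z$-space.

Write $F=\Phi(y_1,b,\zeta')$ on $C$ near the first point, and $F=\Psi(a,b,\zeta')$ on $C$ near the second. Since $F$ is balanced,

$$\Phi(y_1,-2y_1^3,\zeta')=\Psi(y_1^2,-2y_1^3,\zeta').$$

Differentiation at $y_1=0$ gives $\Phi_{y_1}(0,0,\zeta')=0$. On $R=\{y_1=0\}$, the function $\partial_uF\doteq\Phi_{y_1}(0,b,\zeta')$ is thus divisible by $b$. As $\Delta_{tt}\doteq b$, the function $\psi$ is holomorphic.

*Type $A_3$.* By Weierstrass division, $F=B_0+B_1y_1+B_2y_1^2$ on $C$, with $B_j$ holomorphic in $(a,b,\zeta)$. When $b=0$ and $a\ne0$, the points $y_1=\pm\sqrt{-a/2}$ form a tie. Hence $b$ divides $B_1$.

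The set $R$ has coordinates $(y_1,\zeta)$, with $a=-6y_1^2$ and $b=8y_1^3$. The third critical point is $-2y_1$, and the two critical values differ by $27y_1^4$. Thus

$$\partial_uF\doteq B_1+2B_2y_1,\qquad\partial_u^3f\doteq y_1,\qquad\Delta_{tt}\doteq y_1^4.$$

It follows that $\psi$ is holomorphic, and that

$$\psi\doteq B_2(0,0,\zeta)+O(y_1^2),\qquad\theta\doteq y_1^2.\tag{3}$$

□

**Lemma 3.2.** *If $p\ge4$ and $F$ is a balanced form of degree $e<e_1$, then $\psi=0$ on $R$.*

*Proof.* By Lemma 3.1, we may regard $\psi$ as a form of degree less than $e_1-e_0=2h-d$.

*Step 1: $\psi$ vanishes at the points of types $A_4$ and $D_5$.* Consider a point whose level has type $A_4$, and set $\zeta=0$ in the model. Give $y_1,a,b,c$ the weights $1,2,3,4$. The ties of the model are invariant under the weighted scaling, so each weighted homogeneous part of $F|_C$ is balanced. The part of weight five can be written as

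$$F_5=\gamma_0ab+\gamma_1cy_1+\gamma_2a^2y_1+\gamma_3by_1^2+\gamma_4ay_1^3.$$

On $C$, the model equals $(2ay_1^3+3by_1^2+4cy_1)/5$. Both the model and $ab$ are balanced and have zero derivative in $y_1$ on $R$. Subtracting multiples of them, we may assume that $\gamma_0=\gamma_1=0$.

For $s^2\ne4r$, the polynomial $(y_1^2-sy_1+r)^2(y_1+2s)$ is, up to an additive constant, an instance of the model with $a=2r-3s^2$ and $b=2s(r+s^2)$. Its two double roots form a tie. The divided difference of $F_5$ at these roots therefore vanishes:

$$\gamma_2a^2+\gamma_3bs+\gamma_4a(s^2-r)=0.$$

Taking $r=3s^2/2$ gives $\gamma_3=0$. Then $\gamma_2(2r-3s^2)+\gamma_4(s^2-r)=0$ identically, so $\gamma_2=\gamma_4=0$. Thus $\partial_{y_1}F_5=0$ on $R$.

The set $R\cap\{\zeta=0\}$ has coordinates $(y_1,a)$. Let $\Pi$ be the function $\Delta_{tt}$ of the model. It is a nonzero weighted homogeneous polynomial of weight ten, and

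$$\psi\,\Pi\doteq\partial_{y_1}F\cdot(60y_1^2+6a)^3.$$

The right side has no term of weight ten. Hence $\psi$ vanishes at the point considered.

By Proposition 3.2(2) and (4), such points are dense among the points of type $A_{\ge4}$. Every point of type $D_5$ is a limit of points of type $A_4$. The claim follows by continuity.

*Step 2: $\psi$ vanishes at the points of type $D_4$.* We may assume that such points exist. Then $m\ge2$, so $h\ge d$. Their closure $Z$ has pure dimension $p-2\ge2$, and its points have type $D_4$ or $D_5$ outside a set of codimension at least two.

Near a point of type $D_5$, the set $Z$ is given by $y=0$ and $b=c=c'=0$. The cubic on the kernel is proportional to $y_1^2y_2+ay_2^3$, so $\beta\doteq a$. By Step 1, $\psi$ vanishes on $Z\cap\{a=0\}$. Thus $\psi/\beta$ is locally bounded there. By (2), its degree is less than $d-h\le0$. Lemma 2.1 gives $\psi=0$ on $Z$.

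*Step 3: $\psi$ vanishes at the points of type $A_3$.* Their closure $Z'$ has pure dimension $p-1$, and its points have type $A_3$, $A_4$ or $D_4$ outside a set of codimension at least two.

Near a point of type $A_4$, the set $Z'$ has coordinates $(y_1,\zeta)$, and $\chi\doteq y_1$. By Step 1, $\psi/\chi$ is bounded there.

Near a point of type $D_4$, a kernel vector of the Hessian annihilates the cubic $y_1^3+y_2^3$ exactly on the three smooth branches

$$6y_1=\omega a,\qquad6y_2=\omega^2a,\qquad\omega^3=1.$$

These branches make up $Z'$, and each has coordinates $(a,\zeta)$. The model is homogeneous of weight three when $y_1,y_2,a$ have weight one and $b,c$ have weight two. The count (2), with $d=3$ and $h=2$, shows that its function $\chi$ has weight one. Hence $\chi\doteq a$ on each branch. By Step 2, $\psi/\chi$ is again bounded.

Since $\deg(\psi/\chi)<0$, Lemma 2.1 gives $\psi=0$ on $Z'$.

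*Step 4.* By Step 3, the term $B_2(0,0,\zeta)$ in (3) vanishes. So $\psi/\theta$ is bounded near the points whose level has type $A_3$, and it is holomorphic at the points of type $A_2$. The rest of $R$ has codimension at least two. As $\deg(\psi/\theta)<0$, Lemma 2.1 gives $\psi=0$. □

We can now prove the rigidity theorem.

**Theorem 3.1.** *Let $f$ be generic, and let $F$ be a balanced form of degree $e<e^*$. Then*

$$F=\sum_{j\ge0}P_j(z)f^j+\sum_{i=1}^mQ_i(z,y)\frac{\partial f}{\partial y_i},$$

*where $P_j$ and $Q_i$ are forms of degrees $e-jd$ and $e-d+1$, and forms of negative degree are zero. If $f$ and $F$ are real, these forms can be chosen real.*

*Proof.* By Lemmas 3.1 and 3.2, $\psi=0$. Hence $\partial_uF=0$ at all points of type $A_2$.

By Proposition 3.2, there is a set $\Omega\subset\mathbb C^{p+1}$, whose complement is an algebraic cone of codimension at least two, over which all levels have type $A_1$, $A_1A_1$ or $A_2$. Let $z^0\in\Omega$, and let $t^0$ be a critical value of $f(z^0,\cdot)$. We claim that $F=\Phi(z,f)$ on $C$ near the corresponding level, with $\Phi$ holomorphic near $(z^0,t^0)$.

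For type $A_1$, this is clear. For type $A_1A_1$, let $f^{(1)},f^{(2)}$ and $F^{(1)},F^{(2)}$ be the values on the two branches. The function $f^{(2)}-f^{(1)}$ has nonzero differential by Proposition 3.2(3), and $F^{(2)}-F^{(1)}$ vanishes on its zero set. So we may take

$$\Phi(z,t)=F^{(1)}+\frac{F^{(2)}-F^{(1)}}{f^{(2)}-f^{(1)}}\big(t-f^{(1)}\big).$$

For type $A_2$, we have $F=B_0(z)+B_1(z)y_1$ and $f=k(z)-2ay_1$ on $C$, with holomorphic coefficients. Since $\partial_uF=0$ on $R$, the function $a$ divides $B_1$. We take $\Phi=B_0-B_1(t-k)/(2a)$. The claim is proved.

For $z$ near $z^0$, integrate over small circles around the critical values of $f(z^0,\cdot)$, using the corresponding $\Phi$ on each:

$$P(z,t)=\frac1{2\pi i}\oint\Phi(z,\tau)\,\frac{\Delta(z,\tau)-\Delta(z,t)}{(\tau-t)\,\Delta(z,\tau)}\,d\tau.$$

This is a polynomial in $t$ of degree less than $N$, with coefficients holomorphic in $z$. The $N$ critical values are distinct for a dense set of $z$. For such $z$, it is the Lagrange polynomial determined by $P(z,f(z,y^i))=F(z,y^i)$.

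The local definitions therefore agree, and the coefficient $P_j$ of $t^j$ is holomorphic on $\Omega$ and homogeneous of degree $e-jd$. It extends to $\mathbb C^{p+1}$, so it is a form. Now $F-P(z,f)$ vanishes on $C$, and the ideal generated by the $\partial f/\partial y_i$ is radical and homogeneous. This gives the $Q_i$. In the real case, take real parts of all coefficients. □

The next result shows where rigidity stops.

**Proposition 3.3.** *If $f$ is generic and real, there is a real form $\delta$ of degree $e_1$ that vanishes at both points of every tie, and such that $\delta(1,x,y)$ is not linked to $f$.*

*Proof.* On $C\setminus R$, put $\delta=\Delta_t/(\det H)^3$. Near a point whose level has type $A_2$, we have $\Delta_t\doteq y_1^3$ and $\det H\doteq y_1$, so $\delta$ extends holomorphically. The remaining points of $R$ have codimension at least two in the normal cone $C$. Hence $\delta$ is the restriction of a form of degree $(N-1)d-3h=e_1$. Taking real parts in the congruence $\delta(\det H)^3\equiv\Delta_t$ modulo the $\partial f/\partial y_i$, we may choose this form real. It vanishes on all levels of type $A_1A_1$, and therefore, by density, at both points of every tie.

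Some level has type $A_3$. Otherwise $1/\theta$ would be holomorphic on $R$ outside a set of codimension two, contrary to Lemma 2.1.

In the model $A_3$, let $y_1,y_1',y_1''$ be the three critical points. The values at the first two differ by $(y_1-y_1')^3y_1''$. Moreover, $\det H\doteq(y_1-y_1')(y_1-y_1'')$ at the first. Hence

$$\delta\doteq y_1'y_1''=y_1^2+a/2,$$

and so $\partial_u\delta\doteq y_1$ on $R$.

If $\delta(1,x,y)$ were linked to $f$, then (1) and homogeneity would give $\partial_u\delta=0$ wherever $x_0\ne0$. Near the point considered, $R$ would then lie in $\{x_0=0\}$. This is impossible, because $R$ projects onto the singular hypersurface $8a^3+27b^2=0$. □

## 4. Existence of Solutions to Problem (S)

In this section, $f$ is a generic real polynomial of degree $d$. We use the following assumptions.

- **(4.1)** $\mathscr M(x)\subset\operatorname{int}Y$ for every $x\in X$.
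- **(4.2)** $\mathscr M(x^0)$ is not a singleton for some $x^0\in\operatorname{int}X$.

We first show that solvability, which concerns only real global minimizers, controls all complex ties.

**Proposition 4.1.** *Assume (4.1) and (4.2), and let $F$ be a real polynomial whose homogenization is not balanced. Then there is a nonempty open set of pairs $(\kappa,q)\in(0,\infty)\times\mathbb R^p$ for which $(S_g)$, with $g(x)=\kappa\|x-q\|^2$, has no solution.*

*Proof.* *Step 1: we find a point with exactly two responses, both nondegenerate.* The set $\mathscr M(x^0)=\{y^1,\dots,y^r\}$ is finite, and $r\ge2$. Choose disjoint open neighborhoods $O_i\subset Y$ of the $y^i$, and an open ball $B\subset X$ around $x^0$ with $\mathscr M(B)\subset\bigcup_iO_i$.

By Proposition 3.2(3), the vectors $\nabla_zf(1,x^0,y^i)$ are distinct. By Euler's identity, they have the same scalar product with $(1,x^0)$. Hence the vectors $\nabla_xf(x^0,y^i)$ are distinct. Choose $\eta\in\mathbb R^p$ and a numbering such that the slopes $\sigma_i=\langle\nabla_xf(x^0,y^i),\eta\rangle$ increase strictly. For $t>0$ and $y_t\in\mathscr M(x^0+t\eta)$, we have

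$$f(x^0+t\eta,y_t)-f(x^0,y_t)\le f(x^0+t\eta,y^1)-f(x^0,y^1).$$

So any accumulation point $y^i$ of $y_t$ as $t\searrow0$ satisfies $\sigma_i\le\sigma_1$. For small $t>0$, it follows that $\mathscr M(x^0+t\eta)\subset O_1$, and similarly $\mathscr M(x^0-t\eta)\subset O_r$. Both inclusions persist at nearby points.

By Proposition 3.2(4) and homogeneity, there is a real algebraic set $E$ of dimension at most $p-2$ such that, for $x\notin E$, every tie over $(1,x)$ has a level of type $A_1A_1$. The set $B\setminus E$ is connected and dense in $B$. If $\mathscr M$ were single valued on it, then $\mathscr M$ would be continuous there and would stay in a single $O_i$, which we have just excluded. So some $\bar x\in B\setminus E$ has exactly two responses, both nondegenerate.

*Step 2: we locate a jump of $w$.* The two responses extend to analytic branches $y(x),y'(x)$ of critical points, and $\mathscr M(x)\subset\{y(x),y'(x)\}$ near $\bar x$. Put

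$$\phi(x)=f(x,y(x))-f(x,y'(x)),\qquad G(x)=F(x,y(x)),\qquad G'(x)=F(x,y'(x)).$$

As in Step 1, $\nabla\phi(\bar x)\ne0$.

Suppose that $G=G'$ on the real hypersurface $\{\phi=0\}$ near $\bar x$. Then the same holds on its complexification. By homogeneity, $F(z,y)-F(z,y')$ vanishes on a nonempty open subset of $T$. Since $T$ is a connected complex manifold, $F$ is balanced, contrary to the hypothesis.

After moving $\bar x$ along the hypersurface and exchanging the branches if necessary, we may thus assume that $G(\bar x)<G'(\bar x)$. Near $\bar x$, we then have $w=G$ where $\phi<0$, and $w=G'$ where $\phi\ge0$.

*Step 3: we choose the costs.* Put $\nu=\nabla\phi(\bar x)$, and consider

$$g(x)=\kappa\|x-\bar x\|^2+\langle\ell,x-\bar x\rangle,\qquad\|\ell+\nabla G(\bar x)+\nu\|<\|\nu\|/2.$$

We claim that there is $\kappa_0$ such that $(S_g)$ has no solution for any $\kappa>\kappa_0$ and any such $\ell$. Otherwise, there are such costs $g_k$, with $\kappa_k\to\infty$, and solutions $x_k$ of $(S_{g_k})$. Approaching $\bar x$ from $\{\phi<0\}$ shows that

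$$w(x_k)+g_k(x_k)\le G(\bar x).$$

Since $w$ and $(\ell_k)$ are bounded, $x_k\to\bar x$ and $\limsup_kw(x_k)\le G(\bar x)<G'(\bar x)$. Hence $\phi(x_k)<0$ for large $k$. Then $x_k$ is an unconstrained local minimizer of $G+g_k$, so

$$2\kappa_k(x_k-\bar x)=-\nabla G(x_k)-\ell_k.$$

It follows that

$$2\kappa_k\phi(x_k)=\langle\nu,-\nabla G(\bar x)-\ell_k\rangle+o(1)\ge\|\nu\|^2/2+o(1),$$

which contradicts $\phi(x_k)<0$.

Finally, $g$ differs by a constant from $\kappa\|x-q\|^2$ with $q=\bar x-\ell/(2\kappa)$. The pairs $(\kappa,q)$ so obtained fill an open set. □

We are ready for the main result.

**Theorem 4.1.** *Let $p\ge2$, $d\ge4$ and $(m,d)\ne(1,4)$. Let $X$ and $Y$ be compact, and let $f$ be a generic real polynomial of degree $d$ satisfying (4.1) and (4.2). For a real polynomial $F$, the following are equivalent:*

*i) $(S_g)$ has a solution for $g(x)=\kappa\|x-q\|^2$, for a dense set of $(\kappa,q)\in(0,\infty)\times\mathbb R^p$;*

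*ii) $w$ is lower semicontinuous on $X$;*

*iii) $F(x,\cdot)$ is constant on $\mathscr M(x)$ for every $x\in X$;*

*iv) $(S_g)$ is stable, and in particular solvable, for every continuous $g$.*

*If $\deg F<e^*$, they are also equivalent to:*

*v) $F$ is linked to $f$.*

*Moreover, some polynomial of degree at most $e_1$ satisfies i)–iv) but not v). For $p\ge4$, the least degree of such a polynomial is therefore exactly*

$$d(d-1)^m-d-3m(d-2).$$

*Proof.* By Proposition 3.1, iii) implies ii) and iv), and each of these implies i). If i) holds, then $F$ is balanced by Proposition 4.1. By (4.1), any two distinct responses to the same $x$ form a tie, so iii) follows.

If $F$ is balanced and $\deg F<e^*$, then Theorem 3.1 with $x_0=1$ gives v). Conversely, v) and (4.1) give $F(x,y)=P(x,v(x))$ on $\mathscr M(x)$, hence iii).

The polynomial $\delta(1,x,y)$ of Proposition 3.3 satisfies iii) but not v). □

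**Corollary 4.1.** *Let the assumptions of Theorem 4.1 hold, with $m\ge2$ or $d\ge6$, and let $\deg F\le d$. Then every $(S_g)$ has a solution if and only if*

$$F(x,y)=k(x)+\lambda f(x,y)+\sum_{i=1}^m\ell_i(x,y)\frac{\partial f}{\partial y_i}(x,y)$$

*for a polynomial $k$, a real number $\lambda$ and affine functions $\ell_i$. If $\deg F\le d-2$, this happens only when $F$ does not depend on $y$.*

*Proof.* For $m=1$ and $d\ge6$, we have $e_0-d=(d-2)(d-5)>0$. For $m\ge2$, we have $N-1\ge h+\binom m2(d-2)^2\ge2h$, so $e_0-d\ge8h-5h>0$. Apply Theorem 4.1 and the degree bounds of Theorem 3.1. □

In Corollary 4.1, $w=k+\lambda v$. Thus $(S)$ is a single-level problem if $\lambda=0$, a joint minimization in $(x,y)$ if $\lambda>0$, and a min-max problem if $\lambda<0$. In the last case, the objectives $k+\lambda f$ and $-k-\lambda f$ define the same $\mathscr M$ and $w$, and their constant perturbation satisfies (2.4). Within this class of data, the situation of [9] is therefore one of only three possibilities.

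The assumptions hold on a nonempty open set of data, as the following example shows for quartic followers.

**Example 4.1.** Let $X=[-1,1]^p$, $Y=[-2,2]^2$ and

$$f^0(x,y)=(y_1^2-1)^2+x_1y_1+y_2^2.$$

The optimal value is at most $0$, whereas $f^0\ge1$ on the boundary of $Y$ and on $\{y_1=0\}$. The responses satisfy $y_1<0$ when $x_1=1/2$, and $y_1>0$ when $x_1=-1/2$.

For all quartics $f$ near $f^0$, the responses still avoid these two sets and have the same signs. So (4.1) holds, and (4.2) follows by connectedness. For generic such $f$, every affine or quadratic $F$ that depends on $y$ gives an unsolvable $(S_g)$ for an open set of the quadratic costs in i). If $p\ge4$, the first unlinked polynomial for which every $(S_g)$ is solvable has degree $20$.

**Remark 4.1.** *i)* The implication from i) to v) uses (4.1) only at the point $x^0$.

*ii)* Genericity cannot be omitted. On the sets of Example 4.1, take $f=(y_1^2-s)^2+y_2^2$ with $s=2+x_1$, and $F=y_1^2$. Then iii) holds. An identity (1) would give $P(x,0)=s$ and $P(x,s^2)=0$. This is impossible, since $s^2$ divides $P(x,s^2)-P(x,0)$.

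## 5. Conclusions

The existence theorem of [9] rests on a link between the objectives of the two players. We have proved a converse for generic polynomial followers with interior and nonunique responses, when $p\ge2$, $d\ge4$ and $(m,d)\ne(1,4)$. For polynomial leaders of degree below $e^*$, three properties coincide: solvability for all added costs, stability of the regularized perturbed scheme for all added costs, and the algebraic link (1).

The degree at which this equivalence first fails is $e_1$ for $p\ge4$. For $p\in\{2,3\}$, we have only shown that it lies between $e_0$ and $e_1$. Its exact value in these two cases remains open, as does the case in which every nonunique response set meets the boundary of $Y$.
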